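\documentclass[conference,10pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Very Pliable Index Coding with\\ Random Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In very-pliable index coding, the new message that a receiver decodes may change with the message realisation. This paper determines the order of the optimal rate when each of $n$ receivers knows each of $m$ messages independently with a fixed probability $p\in(0,1)$, where $m/\log n\to\infty$ and $\log m=n^{o(1)}$. With high probability, every very-pliable code, linear or not and over any alphabet, has rate $\Omega(\log n)$. This matches uncoded transmission within a factor that depends only on $p$ and tends to one as $p\to0$. A constant-factor gain is nevertheless achievable for $0.382\le p\le 1/2$. At $p=1/2$, with high probability, a code for one-byte messages has at most $0.913$ times the best pliable rate over all alphabets, and at most $0.913$ times the asymptotic very-pliable rate. In this range of $m$, finite messages therefore outperform asymptotically large ones on almost all instances.
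\end{abstract}

\section{Introduction}

A server that recommends content, or distributes training data, often needs only to give each user something that the user does not have. Index coding~\cite{bbjk} models a broadcast to receivers that hold some messages and demand specific others. Pliable index coding~\cite{bf} lets the code designer choose which new message each receiver gets.

Random side information is a standard test of this freedom. For $n$ receivers holding random subsets of the messages, Brahma and Fragouli~\cite{bf} showed that $O(\log n)$ pliable transmissions suffice. Song and Fragouli~\cite{sf} showed that this order is necessary for scalar linear codes. Converses for non-linear pliable codes~\cite{lt,ovsk} fix the decoding choices and then find a chain of messages that can be decoded one after another.

Ong and Vellambi~\cite{ov} introduced \emph{very-pliable} (VP) index coding, in which the index of the decoded message may depend on the realisation. They proved that linear VP codes gain nothing. They also found an instance with three messages on which non-linear VP codes over small alphabets beat all pliable codes, and even beat the limiting VP rate for large alphabets. Their only lower bound for general instances is that the rate is at least one.

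This leaves two questions. Can very pliability lower the order $\log n$? And is the advantage of finite alphabets confined to special instances? Existing converses do not answer the first question. The bound for linear codes cannot see the gain. A chain of $s$ messages may now vary with the realisation, and a union bound over the possible chains gives only the rate $s(1-\log_k m)$ for $m$ messages over an alphabet of size $k$. This is vacuous for $k\le m$.

\subsection{Contributions}

Let each receiver know each message independently with a fixed probability $p\in(0,1)$, and let $m/\log n\to\infty$ and $\log m=n^{o(1)}$. We prove that the following hold with high probability:
\begin{enumerate}
\item Every VP code, over every alphabet, has rate at least $c_p\ln n$ for an explicit $c_p>0$. Hence the optimal VP rate is $\Theta(\log n)$. As $p\to0$, the constant $c_p$ is asymptotic to that of uncoded transmission.
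\item For $(3-\sqrt5)/2<p\le1/2$, VP codes over a fixed finite alphabet improve by a constant factor on
\begin{enumerate}
\item all pliable codes, over all alphabets;
\item the asymptotic VP rate.
\end{enumerate}
For $p=1/2$ and one-byte messages, the saving is at least $8.7\%$.
\end{enumerate}

Result~1 follows~\cite{ov} in bounding the number of realisations that share a codeword. Realisations at which the receivers decode many different indices are counted with the sunflower lemma~\cite{er}. For the others, we adapt the forced-variable count of Paturi, Pudl\'ak and Zane~\cite{ppz} to pairs of realisations that differ in few places. A new inequality for unions of sets (Lemma~\ref{lem:union}) then shows that a fresh random receiver fails with probability exponentially small in the rate, but no smaller. To find a failing receiver among the $n$ given ones, we compress the reason for its failure by the method of Lovett, Wu and Zhang~\cite{lz,lwz}, and apply a union bound over short descriptions as in~\cite{occam}.

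Result~2 uses the positions of the zeros in a realisation to carry information, which the receivers recover from their side information. The code merges sets of realisations that are constant in different positions, a feature already visible in the three-message code of~\cite{ov}.

\section{Problem Formulation}

We write $[a:b]:=\{a,\dots,b\}$ and $x_S:=(x_i:i\in S)$. For two vectors, $\Delta(x,y):=\{i:x_i\ne y_i\}$. We write $R\sim\mu_q$ if $R$ contains each element of $[1:m]$ independently with probability $q$.

A sender holds $m$ messages, each in $[0:k-1]$, where $k\ge2$. Receiver $j\in[1:n]$ knows the messages indexed by $H_j$ and lacks those indexed by $R_j:=[1:m]\setminus H_j$. As in~\cite{ov}, a VP code of size $t$ has
\begin{itemize}
\item an encoder $\mathsf E:[0:k-1]^m\to[0:t-1]$;
\item for each receiver $j$, a decoder that maps $(\mathsf E(x),x_{H_j})$ to an index $i\in R_j$ and the correct value $x_i$, for every realisation $x$.
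\end{itemize}
The code is \emph{pliable} if each decoder always outputs the same index. Its rate is $\log_k t$. Let $\alpha_k$ and $\beta_k$ be the smallest VP and pliable rates for alphabet size $k$, and let
\begin{equation*}
\alpha_*:=\inf_k\alpha_k,\quad
\alpha_\infty:=\liminf_{k\to\infty}\alpha_k,\quad
\beta_*:=\inf_k\beta_k.
\end{equation*}

Call $C\subseteq[0:k-1]^m$ a \emph{cell} if, for every $x\in C$ and every $j$, there is an index $\iota_j(x)\in R_j$ such that
\begin{equation}\label{eq:cell}
\text{no $x'\in C$ satisfies }\ \iota_j(x)\in\Delta(x,x')\subseteq R_j.
\end{equation}
The realisations sharing a codeword form a cell, with $\iota_j(x)$ the decoded index. Indeed, receiver $j$ has the same view of $x$ and $x'$ when $\Delta(x,x')\subseteq R_j$. Conversely, a partition into $t$ cells gives a VP code of size $t$: receiver $j$ takes the first $x'$ in the announced cell that matches its side information, and outputs $\iota_j(x')$ and the value of $x'$ there. Subsets of cells are cells, and so are translates of cells modulo $k$.

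\begin{example}
Let $m=k=3$, and let each of three receivers know a different single message. The set $\{000,001,112,212\}$ from~\cite{ov} is a cell. The differences $\Delta(x,x')$ with $x'\neq x$ are $\{3\}$ and $\{1,2,3\}$ at $x=000$, and they are $\{1\}$ and $\{1,2,3\}$ at $x=112$. The receiver lacking $\{1,3\}$ thus decodes message~1 in the first case and message~3 in the second.
\end{example}

Throughout, $p\in(0,1)$ is fixed, $q:=1-p$, and $R_1,\dots,R_n\sim\mu_q$ are independent. We let $n\to\infty$, with
\begin{equation}\label{eq:range}
m/\ln n\to\infty\quad\text{and}\quad \ln m=n^{o(1)}.
\end{equation}
This includes $m=\lceil n^a\rceil$ for every fixed $a>0$. We abbreviate ``with probability tending to one'' to \emph{whp}. Implied constants may depend on $p$. The sender knows the instance, and codes must be correct for every realisation.

By \eqref{eq:range}, whp the sets $R_j$ are non-empty and distinct. Conditioned on this event, $p=1/2$ gives the uniform distribution on instances with $m$ messages and $n$ receivers.

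Let $r:=\lceil\log_{1/p}(n\ln n)\rceil$, so that $np^r\le1/\ln n$. Whp every receiver lacks one of the first $r$ messages. Sending these uncoded gives, for all $k$,
\begin{equation}\label{eq:uncoded}
\alpha_k\le\beta_k\le r=(1+o(1))\frac{\ln n}{\ln(1/p)}.
\end{equation}

\section{Results}

\begin{theorem}\label{thm:converse}
Fix $p\in(0,1)$ and assume \eqref{eq:range}. Let
\begin{equation*}
h:=1+\Big\lceil\ln\frac1p\Big\rceil,\qquad
c_p:=\Big(\ln\frac{4\cdot10^4\,h^2}{p\,q^8}\Big)^{-1}.
\end{equation*}
Whp, $\alpha_k\ge c_p\ln n$ for all $k\ge2$ simultaneously.
\end{theorem}

Together with \eqref{eq:uncoded}, this gives $\alpha_*=\Theta(\log n)$. Note that $c_p\ln(1/p)\to1$ as $p\to0$.

The proof needs two lemmas on set families. Let $\mathcal D$ be a family of non-empty subsets of $[1:m]$, and let $\langle\mathcal D\rangle$ consist of all unions of its members, including the empty set. Given a linear order on $[1:m]$, call an index \emph{forced} for $\mathcal D$ if it is not the largest element of any member of $\mathcal D$.

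\begin{lemma}\label{lem:union}
Suppose that, under a uniformly random order, at most $s$ indices are forced for $\mathcal D$ with probability at least $1/2$. Then, for $R\sim\mu_q$,
\begin{equation}
\Pr\big[R\in\langle\mathcal D\rangle\big]\ge\tfrac14\,(p/e^2)^s.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:union}]
Order the indices by independent exponential variables $U_1,\dots,U_m$ of mean one. Let $S_\sigma:=\{i:U_i\le\sigma\}$ and $f(\sigma):=\Pr[S_\sigma\in\langle\mathcal D\rangle]$. With $\lambda:=\ln(1/p)$, we have $S_\lambda\sim\mu_q$. The union of independent copies of $S_\sigma$ and $S_{\lambda-\sigma}$ is distributed as $S_\lambda$. Since $\langle\mathcal D\rangle$ is closed under unions,
\begin{equation}\label{eq:supermult}
f(\lambda)\ge f(\sigma)f(\lambda-\sigma),\qquad 0\le\sigma\le\lambda.
\end{equation}

For $G\in\mathcal D$, let $U_G^{\max}:=\max_{i\in G}U_i$. Define
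\begin{equation*}
V_i:=\min_{G\in\mathcal D:\,i\in G}U_G^{\max},\qquad F:=\{i:U_i<V_i\},
\end{equation*}
where $\min\emptyset=\infty$. Almost surely, $F$ is the set of forced indices. An index $i$ lies in a member of $\mathcal D$ contained in $S_\sigma$ if and only if $V_i\le\sigma$. Therefore, $S_\sigma\in\langle\mathcal D\rangle$ if and only if no $i\in F$ has $U_i\le\sigma<V_i$.

We now condition on $F$ and on $(U_i)_{i\notin F}$. The maximum $U_G^{\max}$ is attained only outside $F$, because an index $i$ attaining it has $V_i\le U_i$. So the conditioning determines every $U_G^{\max}$, and hence every $V_i$. Moreover, $V_i\le U_G^{\max}$ whenever $i\in G$. Replacing each $U_i$, $i\in F$, by any value in $[0,V_i)$ therefore changes no $U_G^{\max}$, no $V_i$, and not $F$. It follows that the conditioning restricts $(U_i)_{i\in F}$ exactly to the box $\prod_{i\in F}[0,V_i)$. These variables are thus independent exponentials, each conditioned on $U_i<V_i$.

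For an exponential $U$ and $0\le\sigma<v\le\infty$, concavity of $z\mapsto1-e^{-z}$ gives
\begin{equation*}
\Pr[U>\sigma\mid U<v]=e^{-\sigma}\frac{1-e^{-(v-\sigma)}}{1-e^{-v}}
\ge e^{-\sigma}\Big(1-\frac\sigma v\Big).
\end{equation*}
Let $\psi(\sigma,v):=-\ln(1-\sigma/v)$ if $\sigma<v$, and $\psi(\sigma,v):=0$ otherwise. The conditional probability that $S_\sigma\in\langle\mathcal D\rangle$ is then at least $\exp\big(-\sum_{i\in F}(\sigma+\psi(\sigma,V_i))\big)$. Restricting to the event $|F|\le s$ and using Jensen's inequality, we get
\begin{equation*}
\ln f(\sigma)\ge-\ln2-s\sigma-
\mathbb E\Big[\sum_{i\in F}\psi(\sigma,V_i)\,\Big|\,|F|\le s\Big].
\end{equation*}
For any $v>0$, with $b:=\min\{v,\lambda\}$,
\begin{equation*}
\int_0^\lambda\psi(\sigma,v)\,d\sigma\le\int_0^b-\ln(1-\sigma/b)\,d\sigma=b\le\lambda.
\end{equation*}
Taking logarithms in \eqref{eq:supermult} and averaging over $\sigma$ now yields
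\begin{equation*}
\ln f(\lambda)\ge\frac2\lambda\int_0^\lambda\ln f(\sigma)\,d\sigma\ge-2\ln2-s\lambda-2s,
\end{equation*}
which is the claim.
\end{IEEEproof}

The next lemma is a monotone, biased form of the sparsification theorems of~\cite{lz,lwz}. The idea of keeping the members that most often occur first is theirs. We give a short proof using the splitting argument of Bollob\'as and Thomason~\cite{bt}.

\begin{lemma}\label{lem:sparse}
Let $\mathcal A$ be a family of sets of size at most $w$, let $h\ge2$ be an integer, and let $\epsilon>0$. There is $\mathcal A'\subseteq\mathcal A$ with
\begin{equation}
|\mathcal A'|\le(2h/q)^w\,\epsilon^{-1/(h-1)}
\end{equation}
such that, with probability at least $1-\epsilon$, the set $R\sim\mu_q$ contains either a member of $\mathcal A'$ or no member of $\mathcal A$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sparse}]
List the members of $\mathcal A$ in any order. Let $\pi_q(G)$ be the probability that $G$ is the first member contained in $R\sim\mu_q$. Then $\pi_q(G)=q^{|G|}b_q(G)$, where $b_q(G)$ is the probability that $R\cup G$ contains no earlier member.

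Let $q':=1-p^{1/h}\ge q/h$. A $\mu_q$-set is the union of $h$ independent $\mu_{q'}$-sets, so $b_q(G)\le b_{q'}(G)^h$. Hence
\begin{equation*}
\pi_q(G)^{1/h}\le(q^{1/h}/q')^{|G|}\,\pi_{q'}(G)\le B\,\pi_{q'}(G),
\end{equation*}
where $B:=(hq^{1/h-1})^w$. Summing gives $\sum_G\pi_q(G)^{1/h}\le B$.

Keep the members with $\pi_q(G)^{1/h}\ge\tau:=(\epsilon/B)^{1/(h-1)}$. The discarded members have total $\pi_q$-mass at most $B\tau^{h-1}=\epsilon$. The number kept is at most $B/\tau=(h^{h/(h-1)}/q)^w\epsilon^{-1/(h-1)}$, and $h^{1/(h-1)}\le2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Let $s:=\lceil c_p\ln n\rceil+2$. We show that whp every cell, over every alphabet, satisfies
\begin{equation}\label{eq:cellbound}
|C|\le3k^{m-s}.
\end{equation}
Then $t\ge k^s/3$, and $\alpha_k\ge s-2$ as required. Define
\begin{align*}
\Lambda&:=\ln\big((m+1)n\big), & \eta&:=q^2/8,\\
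A&:=\lceil32\Lambda/q^2\rceil+1, & L&:=\lceil2s\Lambda q^{-s}\rceil+1,\\
K&:=\lceil4s^2L\eta^{-s}\rceil, & \delta&:=\tfrac14(p/e^2)^s,\\
M&:=\lceil8K^2(2h/q)^{2s}e^{3s}\rceil.
\end{align*}
For large $n$, we have $K\eta^s\ge2A$.

\emph{Step 1: Properties of the instance.} Given a set $P$ and a family $\mathcal A$, call $R$ \emph{blocked} by $(P,\mathcal A)$ if every $i\in P\cap R$ lies in a member of $\mathcal A$ contained in $R$. The following properties, none of which involves $k$, hold whp:
\begin{itemize}
\item[(i)] For all $a\ge A$, all distinct indices $i_1,\dots,i_a$ and all distinct receivers $j_1,\dots,j_a$, at least $\frac{q^2}2\binom a2$ pairs $\{u,v\}$ have both $i_u\in R_{j_v}$ and $i_v\in R_{j_u}$.
\item[(ii)] There are no distinct receivers $j_1,\dots,j_L$ and pairwise disjoint sets $Q_1,\dots,Q_L$, each of size at most $s$, with $Q_u\not\subseteq R_{j_v}$ for all $u\ne v$.
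\item[(iii)] Let $|P|\le K$, and let $\mathcal A$ have at most $M$ members, each non-empty and of size at most $2s$. If $(P,\mathcal A)$ blocks $R\sim\mu_q$ with probability at least $\delta/2$, then it blocks some $R_j$.
\end{itemize}

For a fixed choice in (i), the number of pairs is binomial with parameters $\binom a2$ and $q^2$. By the Chernoff bound, it is below half its mean with probability at most $e^{-q^2a(a-1)/16}\le e^{-2a\Lambda}$. There are at most $e^{a\Lambda}$ choices, and $\sum_{a\ge A}e^{-a\Lambda}\to0$.

In (ii), there are at most $e^{s\Lambda L}$ choices. For each choice, the $L(L-1)$ conditions are independent, and all hold with probability at most $(1-q^s)^{L(L-1)}\le e^{-2s\Lambda L}$.

In (iii), there are at most $(m+1)^{K+2sM}$ pairs $(P,\mathcal A)$, and each violates the claim with probability at most $e^{-n\delta/2}$. Since $K=O\big(s^3\Lambda(8/q^3)^s\big)$, we have
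\begin{equation*}
\frac{(K+2sM)\Lambda}{\delta}
=O(s^7\Lambda^3)\Big(\frac{256e^5h^2}{p\,q^8}\Big)^{s}=o(n).
\end{equation*}
The last step uses $256e^5<4\cdot10^4$, the definition of $c_p$, and $\Lambda=n^{o(1)}$. So (iii) also follows from the union bound.

Now fix an instance satisfying (i)--(iii), an alphabet size $k$, and a cell $C$ with indices $\iota_j(x)$. Let
\begin{equation*}
P(x):=\{\iota_j(x):j\in[1:n]\}.
\end{equation*}
Split $C$ into $C_1:=\{x\in C:|P(x)|\ge K\}$ and $C_2:=C\setminus C_1$.

\emph{Step 2: $|C_1|\le k^{m-s}$.} Call an $s$-element set $I$ a \emph{clique for $x$} if every $i\in I$ equals $\iota_j(x)$ for some $j$ with $I\subseteq R_j$. We count the triples $(x,I,y)$ in which $x\in C_1$, $I$ is a clique for $x$, and $y\in[0:k-1]^m$ has $\Delta(x,y)=I$.

First fix $x\in C_1$. Choose distinct $i_1,\dots,i_K\in P(x)$ and receivers $j_u$ with $\iota_{j_u}(x)=i_u$. These receivers are distinct. Form a graph on $[1:K]$ by joining $u$ and $v$ when $i_u\in R_{j_v}$ and $i_v\in R_{j_u}$. Any $s$ pairwise adjacent vertices give a clique for $x$.

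In any vertex set $W$ with $|W|\ge2A$, at least half of the vertices have at least $\eta|W|$ neighbours in $W$. Otherwise, the vertices with fewer neighbours form a set $W'$ with $|W'|>|W|/2$. By (i), the average degree inside $W'$ is at least $\frac{q^2}2(|W'|-1)\ge\eta|W|$, a contradiction.

Starting from all $K$ vertices, repeatedly pick such a vertex and pass to its neighbours in the current set. For $s$ steps, the current set has at least $K\eta^s\ge2A$ vertices. This gives at least $(K\eta^s/2)^s\ge(2s^2L)^s$ ordered cliques, and hence at least $(2sL)^s$ cliques. So $x$ is in at least $(2sL)^s(k-1)^s$ triples.

Next fix $y$. The set $I$ determines $x$. To see this, suppose that $x\ne x'$ both form a triple with $I$ and $y$. Then $\Delta(x,x')\subseteq I$, and any element of $\Delta(x,x')$ equals $\iota_j(x)$ for some $j$ with $I\subseteq R_j$. This contradicts \eqref{eq:cell}.

The sunflower lemma~\cite{er} states that, among more than $s!(L-1)^s$ distinct sets of size $s$, some $L$ have all their pairwise intersections equal to one set $Z$. Suppose that $I_1,\dots,I_L$ are such sets, from triples $(x^u,I_u,y)$. The sets $Q_u:=I_u\setminus Z$ are non-empty and disjoint. Choose $i_u\in Q_u$ and $j_u$ with $\iota_{j_u}(x^u)=i_u$ and $I_u\subseteq R_{j_u}$. For $u\ne v$, the vector $y$ agrees with $x^u$ at $i_v$ and differs from $x^v$ there. Therefore,
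\begin{equation*}
i_v\in\Delta(x^v,x^u)\subseteq I_v\cup Q_u.
\end{equation*}
As $I_v\subseteq R_{j_v}$, condition \eqref{eq:cell} forces $Q_u\not\subseteq R_{j_v}$. Since $Q_u\subseteq R_{j_u}$, the receivers $j_u$ are distinct. This contradicts (ii). Hence $y$ is in at most $s!(L-1)^s\le(sL)^s$ triples.

Comparing the two counts gives $|C_1|\,\big(2(k-1)\big)^s\le k^m$, and $2(k-1)\ge k$.

\emph{Step 3: $|C_2|\le2k^{m-s}$.} For $x\in C_2$, let
\begin{equation*}
\mathcal D_x:=\{\Delta(x,x'):x'\in C_2,\ 1\le|\Delta(x,x')|\le2s\}.
\end{equation*}
Fix an order on $[1:m]$. For each $x\in C_2$ having at least $s$ forced indices for $\mathcal D_x$, choose a set $I(x)$ of $s$ of them. The sets $\{y:\Delta(x,y)\subseteq I(x)\}$, each of size $k^s$, are pairwise disjoint. If those of $x\ne x'$ met, then $\Delta(x,x')\subseteq I(x)\cup I(x')$ would belong to both $\mathcal D_x$ and $\mathcal D_{x'}$. Its largest element would be forced for neither family, although it lies in $I(x)\cup I(x')$. So at most $k^{m-s}$ realisations in $C_2$ have $s$ or more forced indices.

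Suppose that $|C_2|>2k^{m-s}$. By averaging over orders, there is $x\in C_2$ for which $\mathcal D_x$ satisfies the hypothesis of Lemma~\ref{lem:union}. Thus $R\sim\mu_q$ belongs to $\langle\mathcal D_x\rangle$ with probability at least $\delta$.

For each $i\in P(x)$, apply Lemma~\ref{lem:sparse} to $\{G\in\mathcal D_x:i\in G\}$, with $w=2s$ and $\epsilon=\delta/(2K)$. Let $\mathcal A\subseteq\mathcal D_x$ be the union of the resulting subfamilies. As $h-1\ge\max\{1,\ln(1/p)\}$, we have $\epsilon^{-1/(h-1)}\le8Ke^{3s}$. As $|P(x)|<K$, it follows that $|\mathcal A|\le M$.

If $R\in\langle\mathcal D_x\rangle$, then each $i\in P(x)\cap R$ lies in a member of $\mathcal D_x$ contained in $R$. Outside fewer than $K$ exceptional events, each of probability at most $\epsilon$, this member can be taken from $\mathcal A$. So $(P(x),\mathcal A)$ blocks $R$ with probability at least $\delta/2$. By (iii), it blocks some $R_j$. But $\iota_j(x)\in P(x)\cap R_j$, so $\iota_j(x)\in\Delta(x,x')\subseteq R_j$ for some $x'\in C$. This contradicts \eqref{eq:cell}.

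Steps 2 and 3 together prove \eqref{eq:cellbound}.
\end{IEEEproof}

\begin{remark}
The converse tolerates decoding errors. Among the realisations on which all receivers decode correctly, those sharing a codeword form a cell. By \eqref{eq:cellbound}, a code that serves all receivers on just half of the realisations still has $t\ge k^s/6$.
\end{remark}

We next show that very pliability can improve the constant in front of $\log n$.

\begin{theorem}\label{thm:code}
Fix $p\in(0,1)$ and integers $k,\ell\ge2$, and assume \eqref{eq:range}. Let
\begin{equation}\label{eq:gamma}
\gamma:=\frac{p\,\ell}{1+(\ell-1)q^2}\Big(1-\frac1k\Big)^{\ell-1}.
\end{equation}
Whp, $\alpha_k\le(1-\log_k\gamma+o(1))\log_{1/p}n$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:code}]
With $r$ as in \eqref{eq:uncoded}, we have $\ell r\le m$ for large $n$. Divide $[1:\ell r]$ into $r$ blocks of size $\ell$. A \emph{transversal} is a set $T$ containing one index from each block. Let $C_T$ be the set of realisations whose zeros among the first $\ell r$ messages occur exactly on $T$.

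Call $T$ \emph{good} if it meets every $R_j$. Call $T\ne T'$ \emph{confusable} if their symmetric difference $T\triangle T'$ is contained in some $R_j$. If $\mathcal T$ is a family of good transversals, no two of them confusable, then $C:=\bigcup_{T\in\mathcal T}C_T$ is a cell. To check this, take $\iota_j(x)\in T\cap R_j$ for $x\in C_T$. Suppose that $x'\in C_{T'}$ with $T'\in\mathcal T$, and that $\Delta(x,x')\subseteq R_j$. Then $T\triangle T'\subseteq R_j$, so $T'=T$. Both $x$ and $x'$ are then zero at $\iota_j(x)$, and \eqref{eq:cell} holds.

A given transversal fails to be good with probability at most $np^r\le1/\ln n$. Let $D:=\big((1+(\ell-1)q^2)/p\big)^r\ge1$. The expected number of ordered confusable pairs is at most
\begin{equation*}
n\sum_{T,T'}q^{|T\triangle T'|}=n\ell^r\big(1+(\ell-1)q^2\big)^r\le\frac{\ell^rD}{\ln n}.
\end{equation*}
By Markov's inequality, whp at least $\ell^r/2$ transversals are good and there are at most $\ell^rD$ ordered confusable pairs. The confusability graph on the good transversals then has average degree at most $2D$. By Tur\'an's theorem, it has an independent set $\mathcal T$ with
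\begin{equation*}
|\mathcal T|\ge\frac{\ell^r/2}{2D+1}\ge\frac{\ell^r}{6D}.
\end{equation*}
The resulting cell $C$ has density
\begin{equation*}
\rho:=\frac{|C|}{k^m}=|\mathcal T|\,\frac{(k-1)^{(\ell-1)r}}{k^{\ell r}}\ge\frac16\Big(\frac\gamma k\Big)^r.
\end{equation*}

It remains to cover all realisations, which we do by the standard method of random translates (see, e.g.,~\cite{ahlsw}). Membership in a translate of $C$ depends only on the first $\ell r$ messages. A given value of these messages is missed by $t$ independent uniform translates with probability at most $e^{-t\rho}$. For $t=\lfloor\rho^{-1}\ell r\ln k\rfloor+1$, the expected number of missed values is below one, so some $t$ translates cover everything. Assigning each realisation to the first translate containing it gives a VP code with $\log_kt\le r(1-\log_k\gamma)+O(\log r)$.
\end{IEEEproof}

To compare this code with pliable codes, we need a lower bound that has the right constant and allows non-linear encoders. The following auxiliary lemma obtains it from the acyclic-set bound of~\cite{bbjk}.

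\begin{lemma}\label{lem:bench}
Fix $0<p\le1/2$ and assume \eqref{eq:range}. Whp, both $\beta_*$ and $\alpha_\infty$ are $(1+o(1))\log_{1/p}n$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bench}]
The upper bounds are in \eqref{eq:uncoded}. For the lower bounds, fix $\epsilon\in(0,1)$, and let $s:=\lfloor(1-\epsilon)\log_{1/p}n\rfloor$ and $g:=\lceil\log_2(2s)\rceil$.

Consider a set $I$ with $|I|<s$, and sets $N_i'\subseteq[1:m]\setminus I$, $i\in I$, of size at most $g$. Say that $R$ \emph{fits} these sets if
\begin{itemize}
\item[(a)] $R$ meets every $N_i'$ of size exactly $g$;
\item[(b)] for each $i\in I$, $i\in R$ if and only if $R$ meets $N_i'$.
\end{itemize}
For $R\sim\mu_q$, condition (a) depends only on $R\setminus I$ and has probability at least $1-sp^g\ge1/2$. Given $R\setminus I$, condition (b) has probability at least $p^s$, because $p\le q$. There are at most $(m+1)^{s(g+1)}=\exp(n^{o(1)})$ choices of the sets, whereas $np^s/2\ge n^\epsilon/2$. So whp every choice is fitted by some $R_j$. Assume that this holds.

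Take any indices $\iota_j\in R_j$, $j\in[1:n]$. Call $G$ \emph{hidden} if no $j$ has $\iota_j\in G\subseteq R_j$. Let $I$ be a maximal set containing no non-empty hidden set. We claim that $|I|\ge s$.

Suppose not. For each $b\notin I$, maximality gives a hidden set $G_b$ with $b\in G_b\subseteq I\cup\{b\}$. For $i\in I$, let $N_i:=\{b\notin I:i\in G_b\}$, and choose $N_i'\subseteq N_i$ of size $\min\{g,|N_i|\}$. Some $R_j$ fits these sets. By (a) and (b), an index $i\in I$ is in $R_j$ exactly when $R_j$ meets $N_i$. Hence $R_j=\bigcup_{b\in R_j\setminus I}G_b$. Then $\iota_j$ lies in a hidden set contained in $R_j$, a contradiction.

Now let $x$ belong to a cell $C$, and take $\iota_j=\iota_j(x)$. By \eqref{eq:cell}, every $\Delta(x,x')$ with $x'\in C$ is hidden. The claim gives a set of $s$ indices such that $x$ is the only member of $C$ with its values outside that set. For a pliable code, the same set serves all $x$, so $|C|\le k^{m-s}$ and $\beta_k\ge s$. For a VP code, $|C|\le\binom msk^{m-s}$, so $\alpha_k\ge s(1-\log_km)$ and $\alpha_\infty\ge s$. As $\epsilon$ is arbitrary, the lemma follows.
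\end{IEEEproof}

The two theorems and Lemma~\ref{lem:bench} bound the gain from very pliability on both sides.

\begin{corollary}\label{cor:gain}
Assume \eqref{eq:range}. For each fixed $p$ with $(3-\sqrt5)/2<p\le1/2$, there are $k$ and $\epsilon>0$, depending only on $p$, such that whp
\begin{equation}
\alpha_k\le(1-\epsilon)\min\{\beta_*,\alpha_\infty\}.
\end{equation}
For $p=1/2$, whp
\begin{equation}\label{eq:half}
\tfrac1{27}\,\beta_*\le\alpha_*\le\alpha_{256}\le0.913\,\beta_*,
\end{equation}
and the same holds with $\alpha_\infty$ in place of $\beta_*$.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:gain}]
The condition $p>(3-\sqrt5)/2$ is equivalent to $p>q^2$. Choosing first $\ell$ and then $k$ large enough in \eqref{eq:gamma} gives $\gamma>1$. The first claim then follows from Theorem~\ref{thm:code} and Lemma~\ref{lem:bench}.

For $p=1/2$, take $k=256$ and $\ell=26$. Then $\gamma=\frac{52}{29}\big(\frac{255}{256}\big)^{25}>1.625$, so $1-\log_k\gamma<0.9125$. In the other direction, $h=2$, and Theorem~\ref{thm:converse} gives
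\begin{equation*}
\alpha_*\ge\frac{\log_2n}{\log_2(8192\cdot10^4)}>\frac{\log_2n}{26.3}.
\end{equation*}
Comparing both bounds with Lemma~\ref{lem:bench} gives \eqref{eq:half}.
\end{IEEEproof}

Since $p=1/2$ is the uniform distribution, the strict inequalities $\alpha_*<\beta_*$ and $\alpha_*<\alpha_\infty$ discovered in~\cite{ov} hold, by a constant factor, for almost all instances in the range \eqref{eq:range}.

\begin{remark}
The leading constant of $\alpha_*$ is not determined here for any fixed $p$, and we do not expect the constant $1/27$ in \eqref{eq:half} to be tight. For $p\le(3-\sqrt5)/2$, we do not know whether a constant-factor gain exists. Theorem~\ref{thm:converse} shows that any such factor tends to one as $p\to0$.
\end{remark}

\end{document}
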